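# Exact convergence rates of purely random forests for classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purely random forests are a basic model in the theory of random forests: their trees are grown without looking at the data, and they classify by majority vote. Under a Lipschitz assumption, Gao, Xu and Zhou bounded their excess risk by $O(n^{-1/(8d+2)})$, and by $O(n^{-1/(3.87d+2)})$ for midpoint splits. This work determines the worst-case excess risk up to constant factors. For binary classification, with the best numbers of leaves and trees, it is
$$\Theta\Big(n^{-1/(d+2)}\exp\big(a_{d,2}\sqrt{\kappa\ln n}\,/(d+2)^{3/2}\big)\Big).$$
Here $\kappa=1$ for uniform splits, $\kappa=\ln2$ for midpoint splits, and $a_{d,2}$ is the size of an extremal simplex of Gaussian measure $1/2$. On the order of $\ln n$ trees are necessary and sufficient for this rate. We extend the result to Hölder smoothness, margin conditions and multi-class learning, where every additional class makes the rate strictly slower. We also remove the logarithmic factor from the known rate of the simplified variant of Breiman's forests.

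**Keywords:** Classification; Random forests; Majority vote; Convergence rate; Lower bounds

## 1. Introduction

Random forests [9] classify an instance by a vote among many randomized trees. The purely random forests of Breiman [8] isolate the effect of this vote, because their partitions do not depend on the data. Biau et al. [7] proved that they are consistent. Gao, Xu and Zhou [12], extending [13], obtained finite-sample rates for Lipschitz conditional probabilities on $[0,1]^d$ and an arbitrary marginal distribution. Their rates are $O(n^{-1/(8d+2)})$ for uniform splits and $O(n^{-1/(3.87d+2)})$ for midpoint splits, whereas the minimax rate is $n^{-1/(d+2)}$ [2,18].

Those bounds control a forest through the risk of one tree. They leave open what the true rate is, how many trees it requires, and whether it depends on the splitting rule or on the number of classes. This work answers these questions for the same algorithms and under the same assumptions. The contributions are as follows:

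- We determine the worst-case rate of purely random forests for binary classification up to constant factors. It is the minimax rate multiplied by $\exp(c_d\sqrt{\ln n})$, with an explicit $c_d>0$. The lower bound holds for all numbers of leaves and trees, so no tuning brings these forests within a power of $\ln n$ of the minimax rate. Midpoint splits multiply $c_d$ by exactly $\sqrt{\ln 2}$.
- We show that using only $m$ trees costs a further factor $n^{\Theta(1/m)}$, uniformly in $m\ge1$. The best rate is therefore attained if and only if $m$ is at least of order $\ln n$.
- We prove that the simplified variant of Breiman's forests in [12] has rate $O(n^{-1/(d+2)})$. This removes the factor $(\ln n)^{1/(d+2)}$ from its known bound and separates it from purely random forests.
- We extend the exact rate to $\tau$ classes, Hölder smoothness and a margin condition. The coefficient of $\sqrt{\ln n}$ increases strictly with $\tau$. The bounds match up to constants except when $d=1$ and $\tau\ge3$, where a gap of $\exp(O((\ln n)^{1/4}))$ remains.

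The rate has a geometric explanation. The logarithms of the side lengths of a cell are nearly Gaussian, with standard deviation of order $\sqrt{\ln n}$. A cell votes reliably when all its sides are short and its volume is large, and these constraints define a simplex in logarithmic coordinates. The forest is reliable once this simplex has probability above $1-1/\tau$. We construct distributions on which no smaller probability suffices.

### 1.1. Related work

For classification, the closest work is [12,13], whose setting and Bernoulli representation of the depth of a cell we use. Hang et al. [14] studied forests in which each tree is the best of several purely random candidates, again by passing from a tree to the forest. Mourtada et al. [16] proved minimax rates for Mondrian forests, whose splits adapt to the shape of the cell.

For regression, forests with uniformly chosen split dimensions were analyzed in [1,6,15], with mean squared error exponents below the minimax one for $d\geq 2$. Bettinger et al. [4,5] relate such losses to the shape of the cells. For one tree of fixed depth and a density bounded below, [4] gives the almost sure pointwise bound $n^{-1/(d+2)}\exp(2\sqrt{\ln n\ln\ln n})$ for midpoint splits, and an exponent of about $1/(5.5d+2)$ for uniform splits. It also shows that, with probability bounded below, aspect ratios are exponential in the square root of the depth. The same fluctuations produce our second-order term. Our bounds concern the expected risk of the voting classifier, allow every marginal distribution, and have matching lower bounds.

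Several tools are classical. Log-normal limits for repeated splitting go back to Kolmogorov; see also [10]. The use of a majority vote to amplify a constant success probability is standard. We use the Poisson approximation of Barbour and Hall [3], and Hoeffding's decomposition as in Efron and Stein [11]. The result of Section 4 rests on the usual counting argument for dyadic decision trees; see Scott and Nowak [17].

Section 2 gives the setting and a lemma on voting. Section 3 treats purely random forests for binary classification, Section 4 the simplified forests, and Section 5 multi-class learning. Section 6 contains the proofs, and Section 7 concludes.

## 2. Random forests as a vote over random trees

Let $\mathcal D$ be a distribution on $[0,1]^d\times[\tau]$, where $[\tau]=\{1,\dots,\tau\}$ and $\tau\ge2$. Write $\mu$ for its marginal on $[0,1]^d$, and put
$$\eta_i(x)=\Pr[y=i\mid x],\qquad \delta_i(x)=\max_j\eta_j(x)-\eta_i(x).$$
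The classification error $R_{\mathcal D}(f)$ and the Bayes error $R^*_{\mathcal D}$ satisfy $R_{\mathcal D}(f)-R^*_{\mathcal D}=\int\delta_{f(x)}(x)\,\mu(dx)$.

Fix $L>0$, $\beta\in(0,1]$, $B\ge1$ and $\alpha\ge0$. Let $\mathcal P$ be the class of distributions such that, for all $i,x,x'$ and $t>0$,
$$|\eta_i(x)-\eta_i(x')|\le L\|x-x'\|^\beta,\qquad \mu\{x:0<\delta_i(x)\le t\}\le Bt^\alpha. \tag{1}$$
The second condition is vacuous for $\alpha=0$. The case $\beta=1$, $\alpha=0$ is the *Lipschitz class* studied in [12].

Let $S_n$ be an i.i.d. sample of size $n$ from $\mathcal D$. A tree votes at $x$ for a most frequent training label in the cell $C(x)$ containing $x$. Ties, including those in empty cells, are broken by any fixed rule that uses only $S_n$ and the randomness of that tree. The forest $f_m$ returns a most frequent vote of $m$ trees that are i.i.d. given $S_n$, with ties broken arbitrarily.

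The letters $c,K$ denote positive constants that depend only on $d,\tau,L,\beta,B,\alpha$ and may change from line to line. Numbered constants are fixed. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. We write $|C|$ for Lebesgue measure and $\Phi$ for the standard normal distribution function.

A label needs at least $m/\tau$ votes to win, and this is all that our upper bounds use about the vote. The lower bounds use the following lemma, proved in Section 6.1.

**Lemma 1.** *Let $p$ be a probability vector on $[\tau]$ with $p_1\ge\max_ip_i-\epsilon$, where $0\le\epsilon\le1/(2\tau)$. In $m\ge1$ independent draws from $p$, label 1 is strictly the most frequent with probability at least $\tau^{-4}e^{-2\tau m\epsilon^2}$.*

## 3. Exact rates of the purely random forests for binary classification

A purely random tree with $k\ge2$ leaves is obtained from $[0,1]^d$ by $k-1$ splits. Each split chooses a leaf uniformly and a dimension uniformly. It then cuts the chosen side at a uniform position (*uniform splits*) or in the middle (*midpoint splits*). For either rule, define the worst-case excess risk
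$$\mathcal E(n,k,m)=\sup_{\mathcal D\in\mathcal P}\big(E[R_{\mathcal D}(f_m)]-R^*_{\mathcal D}\big).$$

We begin with one coordinate. For $x\in[0,1]$, let $[0,1]=I_0\supset I_1\supset\cdots$ be the intervals containing $x$ after successive cuts. With uniform splits, the ratios $|I_{i+1}|/|I_i|$ are in general dependent, and their law varies with $x$. We therefore write $I_i=[x-\ell_i^-,x+\ell_i^+]$ and work with
$$w_i=\sqrt{\frac{\ell_i^-\ell_i^+}{x(1-x)}}\quad(0<x<1),\qquad w_i=\sqrt{|I_i|}\quad(x\in\{0,1\}).$$
With midpoint splits, put $w_i=|I_i|=2^{-i}$.

Let $\zeta$ be exponential with mean $1/2$ for uniform splits, and let $\zeta=\ln2$ for midpoint splits. Put $\omega=E\zeta$ and $\kappa=E\zeta^2/E\zeta$, so that
$$(\omega,\kappa)=(1/2,\,1)\ \text{ for uniform splits},\qquad(\omega,\kappa)=(\ln2,\,\ln2)\ \text{ for midpoint splits}.$$
Let $\nu$ denote the arcsine law, with density $1/(\pi\sqrt{y(1-y)})$ on $[0,1]$, and also its $d$-fold product. This reference measure lets us handle marginals that concentrate near the boundary of the cube.

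**Lemma 2.** *For both splitting rules, all $x\in[0,1]$ and all $t>0$:*

*(a) $w_0=1$, and the increments of $-\ln w_i$ are independent copies of $\zeta$.*

*(b) $\nu(I_i)\ge w_i/\pi$ and $E[|I_i|/w_i]\le2$. If $x\in[1/4,3/4]$, then $|I_i|\ge w_i/2$.*

*(c) $\sum_i\Pr[w_i\le t<|I_i|]\le3$ and $\sum_i\Pr[t\le\nu(I_i)\le et]\le26$.*

The proof is in Section 6.2. Now fix $x\in[0,1]^d$, and let $N_j$ count the splits along dimension $j$ on the path to $C(x)$. Using the intervals of coordinate $x_j$, put $\ell_j=|I_{N_j}|$ and $W_j=w_{N_j}$. Thus $\ell_j$ is the $j$-th side length of $C(x)$. Put
$$Z_j=-\ln W_j,\quad\tilde Z_j=-\ln\ell_j,\quad\lambda=\sum_{i=1}^{k-1}\frac1i,\quad M=\frac{\omega\lambda}d,\quad\sigma^2=\kappa M.$$
Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. The next lemma is proved in Section 6.3.

**Lemma 3.** *The following hold uniformly in $k\ge2$, $x\in[0,1]^d$ and $t,y,v>0$.*

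*(a) For every convex Borel set $A$, $|\Pr[Z\in A]-\Pr[M\mathbf 1+\sigma\xi\in A]|\lesssim1/\sigma$. The same holds for $\tilde Z$ if $x\in[1/4,3/4]^d$.*

*(b) $\Pr[W_j\le t<\ell_j]\lesssim1/\sigma$ and $\Pr[\ell_j>e^yW_j]\le2e^{-y}$.*

*(c) $\Pr[|Z_j-M|>y]\le2\exp(-c\min\{y^2/\sigma^2,y\})$.*

*(d) The expected number of leaves $C$ with $\nu(C)\ge v$ is $O(1/(\sigma v))$.*

*(e) If $C,C'$ are the cells of $x\in[1/4,3/4]^d$ in two independent trees, then $E\big[|C\cap C'|/\sqrt{|C||C'|}\big]\lesssim\sigma^{-\min\{d,2\}}$.*

The constant in our rate is defined through the Gaussian measure of a simplex. For $a\ge0$ and $b\in\mathbb R$, let
$$G(a,b)=\Pr\Big[\xi_j+b\ge0\text{ for all }j,\ \ \sum_{j=1}^d(\xi_j+b)\le a\Big],\qquad\bar G(a)=\max_bG(a,b).$$
Both functions are Lipschitz, because $\xi_j$ and $\sum_j\xi_j$ have bounded densities. When $a$ ranges over a compact subset of $(0,\infty)$, $G(a,b)\to0$ uniformly as $|b|\to\infty$, so the maximizers exist and stay bounded. The simplex has volume $a^d/d!$, and the Gaussian density is bounded below on bounded sets. Hence, for $a\le a'$ in a fixed compact subset of $(0,\infty)$ and $b$ in a fixed bounded set,
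$$G(a',b)-G(a,b)\ge c(a'-a),\qquad\bar G(a')-\bar G(a)\ge c(a'-a). \tag{2}$$
Thus $\bar G$ increases strictly from 0 to 1, and we may define $a_{d,\tau}>0$ by
$$\bar G(a_{d,\tau})=1-1/\tau.$$
For example, $a_{1,\tau}=2\Phi^{-1}(1-1/(2\tau))$, and $a_{1,2}\approx1.349$ is the Gaussian interquartile range.

**Theorem 1.** *Consider binary classification over the Lipschitz class, with either splitting rule, and let*
$$r_n=n^{-1/(d+2)}\exp\left(\frac{a_{d,2}\sqrt{\kappa\ln n}}{(d+2)^{3/2}}\right).$$
*There are $c,K,n_1>0$, depending only on $d$ and $L$, such that for all $n\ge n_1$ and all $m\ge1$,*
$$c\,r_n\,n^{c/m}\ \le\ \inf_{k\ge2}\mathcal E(n,k,m)\ \le\ K\,r_n\,n^{K/m}.$$
*In particular, $\inf_{k,m}\mathcal E(n,k,m)\asymp r_n$. Forests of $m_n$ trees can attain $O(r_n)$ if and only if $\liminf m_n/\ln n>0$.*

This is a special case of Theorems 3 and 4 below. It improves the exponents in Theorems 1 and 2 of [12] as soon as $m$ exceeds a constant. For uniform splits, the upper bound uses $k=n^{2d/(d+2)+o(1)}$ leaves. This exceeds $n$ when $d\ge3$, a range in which bounds containing $\sqrt{k/n}$ give no information.

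## 4. Minimax rate of the simplified random forests

Algorithm 1 of [12] keeps a first-in, first-out queue of cells, starting with $[0,1]^d$. While the queue is nonempty and the tree has fewer than $k$ leaves, it removes the first cell. If that cell contains two different training labels, it is halved along a uniformly chosen longest side and both halves join the queue. Otherwise it remains a leaf.

**Theorem 2.** *Let $f_m$ be a forest of these trees. For every distribution in the Lipschitz class, all $\tau,k\ge2$ and all $n,m\ge1$,*
$$E[R_{\mathcal D}(f_m)]-R^*_{\mathcal D}\le\tau\left(\frac{2L\sqrt d}{k^{1/d}}+\sqrt{\frac{k\ln(4\tau)}{2n}}\right).$$

Taking $k=\lceil n^{d/(d+2)}\rceil$ gives the minimax rate $O(n^{-1/(d+2)})$, which removes the logarithmic factor from Theorems 3 and 7 of [12]. By Theorem 1, the simplified forests are therefore better in the worst case than every purely random forest, by a factor of at least $\exp(c\sqrt{\ln n})$. The proof is in Section 6.4.

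## 5. Exact rates of the purely random forests for multi-class learning

We return to purely random forests, with either splitting rule, any $\tau\ge2$ and the general class (1). Write $a_*=a_{d,\tau}$, and fix a maximizer $b_*$ of $G(a_*,\cdot)$. Put
$$\bar d=d+(2+\alpha)\beta,\quad\gamma=(1+\alpha)\beta,\quad u_0=\frac{\ln n}{\bar d},\quad s=\sqrt{\kappa u_0},\quad u_*=u_0-\frac{a_*s}{\bar d},$$
and
$$r_n=e^{-\gamma u_*}=n^{-\gamma/\bar d}\exp\left(\frac{\gamma\,a_{d,\tau}\sqrt{\kappa\ln n}}{\bar d^{\,3/2}}\right),\qquad k_n=\left\lceil\exp\frac{d(u_*+b_*s)}{\omega}\right\rceil.$$
The exponent $\gamma/\bar d$ is the minimax exponent that Audibert and Tsybakov [2] found for binary classification when the density is not bounded below.

**Theorem 3.** *For all sufficiently large $n$ and all $m\ge1$, $\ \mathcal E(n,k_n,m)\le K\,r_n\,n^{K/m}$.*

**Theorem 4.** *Suppose that $\tau=2$ or $d\ge2$. For all sufficiently large $n$, all $k\ge2$ and all $m\ge1$,*
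$$\mathcal E(n,k,m)\ge c\,r_n\,n^{c/m}.$$
*If $d=1$ and $\tau\ge3$, the same bound holds with an additional factor $\exp(-K(\ln n)^{1/4})$.*

The thresholds on $n$ do not depend on $k$ or $m$. The proofs are in Sections 6.5 and 6.6.

The upper bounds of [12] depend on $\tau$ only through constants. The true rates depend on it more strongly: since $a_{d,\tau}$ is strictly increasing in $\tau$, each additional class costs a factor $\exp(\Theta(\sqrt{\ln n}))$. The reason is that reliable trees may divide their votes among $\tau-1$ equally good labels, while the other trees agree on a wrong one.

## 6. Proofs

### 6.1. Proof of Lemma 1

Let $q=(p+\epsilon e_1)/(1+\epsilon)$, where $e_1$ is the first unit vector. Then $q_1=\max_iq_i$.

If $i$ is a most frequent label of a sequence, exchanging the labels $1$ and $i$ does not decrease the probability of that sequence under $q$. Hence, under $q$, label 1 is a most frequent label of the first $m-1$ draws with probability at least $1/\tau$. The last draw equals 1 with probability at least $1/\tau$. The event $A$ in the lemma thus has $q^{\otimes m}(A)\ge\tau^{-2}$.

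Since $p_1\ge1/(2\tau)$,
$$\sum_{i:p_i>0}\frac{q_i^2}{p_i}=\frac{1+2\epsilon+\epsilon^2/p_1}{(1+\epsilon)^2}\le1+2\tau\epsilon^2.$$
The Cauchy–Schwarz inequality gives $q^{\otimes m}(A)^2\le p^{\otimes m}(A)(1+2\tau\epsilon^2)^m$, which proves the lemma. □

### 6.2. Proof of Lemma 2

For $I=[p,q]$, put $\psi(I)=|I|/\sqrt{q(1-p)}$. Every point $y=(1-r)p+rq$ of $I$ satisfies
$$r(1-r)\,q(1-p)\le y(1-y)\le q(1-p).$$
By the right inequality, the density of $\nu$ on $I$ is at least $\psi(I)/(\pi|I|)$. Integrating the left inequality gives $\nu(I)\le\psi(I)$.

For uniform splits and $0<x<1$, the left inequality at $y=x$ gives $w_i\le\psi(I_i)$. In the other cases this bound is immediate. Hence $\nu(I_i)\ge w_i/\pi$.

Given the past, a cut falls in the middle half of $I_i$ with probability at least $1/2$. Such a cut discards $\nu$-measure at least $\psi(I_i)/(4\pi)\ge\nu(I_i)/(4\pi)$. Thirteen such cuts reduce the measure by a factor greater than $e$, and they take at most 26 steps on average. This proves the second bound in (c).

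The remaining claims are immediate for midpoint splits. For uniform splits and $x\in\{0,1\}$, they follow because $|I_i|=w_i^2\le w_i$ is a product of independent uniform variables. So consider uniform splits with $0<x<1$, and write $(a,b)=(\ell_i^-,\ell_i^+)$.

The next pair is $(Ua,b)$ with probability $a/(a+b)$, and $(a,Ub)$ otherwise. Here $U$ is uniform on $[0,1]$, and is independent of the past and of the side that is cut. In both cases $w_{i+1}=\sqrt U\,w_i$, which proves (a).

Let $Q_i=(a+b)/\sqrt{ab}\ge2$, so that $|I_i|/w_i=Q_i/Q_0$. For $x\in[1/4,3/4]$ we have $Q_0\le4$, and so $|I_i|\ge w_i/2$. From $EU^{1/2}=2/3$ and $EU^{-1/2}=2$,
$$E[Q_{i+1}\mid a,b]=\frac23Q_i+\frac8{3Q_i}\le\frac23Q_i+\frac43.$$
Thus $EQ_i\le\max\{Q_0,4\}\le2Q_0$, which completes (b).

For the first bound in (c), we may assume $t<1$, so $I_0$ does not contribute. Generate the cuts from i.i.d. uniform points of $[0,1]$, ignoring points outside the current interval. As in the analysis of Quicksort, two points on opposite sides of $x$ bound some $I_i$ exactly when no point falls between them before both have been drawn. The expected number of intervals $I_i$ with interior endpoints in $dp$ and $dq$ is therefore
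$$\sum_{N\ge2}2(N-1)(1-\ell)^{N-2}\,dp\,dq=2\ell^{-2}\,dp\,dq,\qquad\ell=q-p.$$
Put $r=(x-p)/\ell$, so that $dp\,dq=\ell\,d\ell\,dr$. The condition $w_i\le t$ forces $r(1-r)\le t^2/(4\ell^2)$, which confines $r$ to a set of measure at most $t^2/\ell^2$. These intervals contribute at most $\int_t^\infty2t^2\ell^{-3}d\ell=1$.

In the same way, intervals $[0,q]$ occur with intensity $dq/q$. For them, $w_i\le t<|I_i|$ forces $0\le q-x\le t^2$ and $q>t$. They contribute at most $t$, and so do the intervals $[p,1]$. The total is at most 3. □

### 6.3. Proof of Lemma 3

The depth of $C(x)$ is $\sum_{i<k}X_i$, where the $X_i$ are independent Bernoulli variables of mean $1/i$. Each split receives an independent uniform dimension. The $d$ sequences of intervals are independent of one another and of $(N_1,\dots,N_d)$.

Barbour and Hall [3] showed that a sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum p_i^2/\sum p_i$ of the Poisson law with the same mean. At a total variation cost $O(\sigma^{-2})$, we may thus take the $N_j$ to be independent Poisson variables of mean $\lambda/d$. Since $\sigma\gtrsim1$, this cost can be absorbed in (a), (d), (e) and the first bound of (b), and we use the Poisson model for these. In that model the coordinates are independent and
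$$\max_i\Pr[N_j=i]\lesssim1/\sigma. \tag{3}$$

*Part (b).* The first bound follows from (3) and Lemma 2(c). The second follows, in the original model, from Lemma 2(b) and Markov's inequality.

*Part (a).* The variable $Z_j$ is compound Poisson with mean $M$ and variance $\sigma^2$. It is a sum of $\lceil\lambda\rceil$ i.i.d. compound Poisson variables whose rate lies in $[1/(2d),1/d]$. By the Berry–Esseen theorem, its distribution function is within $O(1/\sigma)$ of that of $M+\sigma\xi_j$. For $x\in[1/4,3/4]^d$, the same holds for $\tilde Z_j$, because
$$\Pr[W_j\le t]-K/\sigma\le\Pr[\ell_j\le t]\le\Pr[W_j\le2t].$$
Now replace the coordinates by Gaussian ones, one at a time. A convex set meets every line in an interval, so each replacement costs $O(1/\sigma)$.

*Part (c).* In the original model, for $|t|\le1$,
$$Ee^{tZ_j}=\prod_{i<k}\Big(1+\frac{Ee^{t\zeta}-1}{id}\Big)\le\exp(tM+Kt^2\sigma^2).$$
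The claim is the resulting Chernoff bound.

*Part (d).* Condition on all coordinates but the first. Then (3) and Lemma 2(c) give $\Pr[t\le\nu(C(x))\le et]\lesssim1/\sigma$ for all $x$ and $t$. The expected number of leaves in question equals
$$\int E\left[\frac{\mathbb I[\nu(C(x))\ge v]}{\nu(C(x))}\right]\nu(dx)\lesssim\sum_{l\ge0}\frac1{\sigma ve^l}\lesssim\frac1{\sigma v}.$$

*Part (e).* The ratio is at most $\prod_j\exp(-|\tilde Z_j-\tilde Z_j'|/2)\le1$. Each $\tilde Z_j$ lies in any given unit interval with probability $O(1/\sigma)$. In the Poisson model the factors are therefore independent with means $O(1/\sigma)$. Adding the total variation cost gives $O(\sigma^{-d}+\sigma^{-2})$. □

### 6.4. Proof of Theorem 2

Draw in advance the split dimension at every node of the infinite binary tree, and condition on these choices. The tree classifier $f$ then belongs to a fixed family of at most $(4\tau)^k$ functions, given by the labelled subtrees with at most $k$ leaves.

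Let $H=\lfloor\log_2k\rfloor$. Cells leave the queue in order of depth. While a cell of depth less than $H$ heads the queue, there are fewer than $2^H\le k$ leaves, so the algorithm continues. Hence $f$ makes no training error in any final leaf of depth less than $H$. Every other leaf lies inside a cell of depth $H$.

Let $f^\circ$ assign to each cell of depth $H$ a Bayes label of its center. Comparing leaf by leaf, the training error of $f$ is at most that of $f^\circ$. Hoeffding's maximal inequality for a finite family gives
$$E[R_{\mathcal D}(f)]\le R_{\mathcal D}(f^\circ)+\sqrt{k\ln(4\tau)/(2n)}.$$
Cells of depth $H$ have sides at most $2^{-\lfloor H/d\rfloor}\le2k^{-1/d}$, so $R_{\mathcal D}(f^\circ)-R^*_{\mathcal D}\le2L\sqrt d\,k^{-1/d}$.

Finally, as in [12, Lemma 1], Markov's inequality gives $\Pr[f_m(x)=i]\le\tau\Pr[f(x)=i]$. Multiply by $\delta_i(x)$, sum over $i$ and integrate. □

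### 6.5. Proof of Theorem 3

For $k=k_n$ we have $M=u_*+b_*s+O(1)$ and $\sigma=s+O(1)$. Put $t_*=e^{-\beta u_*}$, so that $r_n=t_*^{1+\alpha}$. Fix a label $i$, and for integers $l\ge0$ put
$$t_l=4Ld^{\beta/2}t_*e^l,\qquad A_l=\{x:t_l<\delta_i(x)\le t_{l+1}\}.$$
Only levels with $t_l<1$ matter, and these satisfy $l\lesssim s^2$. Let $x\sim\mu$ be an independent test point. By (1),
$$E\big[\delta_i(x)\mathbb I[f_m(x)=i]\big]\le Kr_n+\sum_lt_{l+1}\Pr[x\in A_l,\ f_m(x)=i]. \tag{4}$$

Call a cell $C$ *regular* at level $l$ if all its sides are at most $e^{l-u_*}$ and
$$\nu(C)\ge v_l:=\pi^{-d}\exp(-du_*-a_*s-l/2).$$
Since $\ln n=\bar du_*+a_*s$, we have $nv_l=\pi^{-d}t_*^{-(2+\alpha)}e^{-l/2}$. If $f_m(x)=i$, then at least one of the following events occurs:

- $\Gamma_1$: at least $m/s$ trees have a regular cell at $x$ and vote for $i$;
- $\Gamma_2$: at least $m(1/\tau-1/s)$ trees have a cell at $x$ that is not regular.

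**The event $\Gamma_1$.** Let $C$ be a regular cell containing a point $x\in A_l$, and let $i^*$ be a Bayes label at $x$. By (1), $\eta_{i^*}-\eta_i\ge t_l/2$ throughout $C$. Let $p$ and $p'$ be the probabilities under $\mathcal D$ of $C\times\{i^*\}$ and $C\times\{i\}$.

The cell can vote for $i$ only if it contains at least as many labels $i$ as labels $i^*$. By Chernoff's method, this has probability at most
$$\big(1-(\sqrt p-\sqrt{p'})^2\big)^n\le\exp(-n\mu(C)t_l^2/8),$$
where we used $p-p'\ge\mu(C)t_l/2$ and $(\sqrt p+\sqrt{p'})^2\le2\mu(C)$. This bound also covers ties and empty cells.

By Lemma 3(d) and the inequality $ze^{-az}\le1/a$, a single tree satisfies
$$\Pr[x\in A_l,\ C(x)\text{ is regular and votes for }i]\le E\sum_{C:\nu(C)\ge v_l}\mu(C)e^{-n\mu(C)t_l^2/8}\lesssim\frac1{s\,v_l\,nt_l^2}\lesssim\frac{t_*^\alpha e^{-3l/2}}s.$$
Markov's inequality gives $\Pr[x\in A_l,\Gamma_1]\lesssim t_*^\alpha e^{-3l/2}$. The total contribution of $\Gamma_1$ to (4) is thus $O(r_n\sum_le^{-l/2})=O(r_n)$.

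**The event $\Gamma_2$.** Fix $x$, and let $q_l$ be the probability that $C(x)$ is not regular. We bound $q_l$ in two ways.

First, by Lemma 2(b), the cell is regular if $Z_j\ge u_*$ for all $j$, $\sum_j(Z_j-u_*)\le a_*s+l/2$, and no $j$ has $W_j\le e^{-u_*}<\ell_j$. Lemma 3(a,b) and (2) give
$$q_l\le1-G\Big(\frac{a_*s+l/2}\sigma,\frac{M-u_*}\sigma\Big)+\frac Ks\le\frac1\tau-c\min\Big\{\frac ls,1\Big\}+\frac Ks. \tag{5}$$

Second, let $l/s$ exceed a large constant, so that $|M-u_*|\le l/(4d)$. The cell is then regular if $|Z_j-M|\le l/(4d)$ and $\ell_j\le e^{l/2}W_j$ for all $j$. Lemma 3(b,c) and $l\lesssim s^2$ give
$$q_l\le Ke^{-cl^2/s^2}. \tag{6}$$

It follows that there is a constant $l_0$ such that, for every $x$,
$$\Pr[\Gamma_2\mid x]\le\exp(-cml^2/s^2)\qquad(l\ge l_0).$$
Indeed, for $l\ge K_1s$ with $K_1$ large, use (6) and $\Pr[\Gamma_2\mid x]\le2^mq_l^{m/(2\tau)}$. For $l_0\le l<K_1s$, use (5) and Hoeffding's inequality.

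Since $\mu(A_l)\le Bt_{l+1}^\alpha$, the contribution of $\Gamma_2$ to (4) is at most
$$Kr_n\Big(1+\sum_{l\ge l_0}e^{(1+\alpha)l-cml^2/s^2}\Big)\lesssim r_ne^{Ks^2/m}.$$
The last step uses $(2+\alpha)l-cml^2/s^2\le Ks^2/m$. Summing over $i$ and recalling that $s^2\asymp\ln n$ completes the proof. □

### 6.6. Proof of Theorem 4

We place the marginal distribution on randomly located atoms. Cells of small volume around an atom then contain no other atom, so they all repeat the same sampling error. The conditional probabilities are chosen so that long cells of large volume make that error too.

**The distributions.** Let $h=e^{-u}$, where $u\in[u_0/2,u_0]$ is chosen later. Put
$$\Delta=\frac{Lh^\beta}{16\sqrt d},\qquad\rho=\Delta^\alpha,\qquad J=\lceil n\rho\Delta^2\rceil,\qquad\bar n=\frac{n\rho}J.$$
For large $n$,
$$\tfrac12\le\bar n\Delta^2\le1,\qquad\ln J=du+\bar d(u_0-u)+O(1)\ge du_0-O(1). \tag{7}$$

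Let $\phi$ be the continuous 1-periodic function that equals $1$ on $[1/16,11/16]$, equals $-1$ on $[13/16,15/16]$, and is linear on the intervening intervals. It is 16-Lipschitz, and $\phi(0)=0$. Put $g(x)=\phi(\sum_jx_j/h)$ and
$$\eta_1=\frac{1+(\tau-1)\Delta g}\tau,\qquad\eta_i=\frac{1-\Delta g}\tau\quad(i\ge2).$$
Thus $\eta_1-\eta_i=\Delta g$. The set $\Omega=\{x\in[0,1]^d:|g(x)|=1\}$ has $|\Omega|\ge1/2$ for large $n$. Draw $z_1,\dots,z_J$ independently and uniformly from $\Omega$. Let $\mu$ give mass $\rho/J$ to each of them and mass $1-\rho$ to the origin.

Every such distribution belongs to $\mathcal P$. The Hölder condition follows from $|g(x)-g(x')|\le\min\{2,16\sqrt d\|x-x'\|/h\}$. The margin condition holds because $\delta_i=0$ at the origin, while $\delta_i\in\{0,\Delta\}$ on the remaining mass $\Delta^\alpha$.

Let $V$ be the set of $x\in[1/4,3/4]^d$ for which the fractional part of $\sum_jx_j/h$ lies in $[27/32,29/32]$. Then $|V|\gtrsim1$, and $g=-1$ and $\delta_1=\Delta$ on $V$. Averaging the risk over the atoms and using their exchangeability, we obtain
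$$\mathcal E(n,k,m)\ge\rho\Delta\Pr[z_1\in V,\ f_m(z_1)=1]\gtrsim e^{-\gamma u}\inf_{x\in V}\Pr[f_m(x)=1\mid z_1=x]. \tag{8}$$

From now on, condition on $z_1=x\in V$. Let $p_i$ be the probability that one tree votes for $i$ at $x$, given the atoms and the sample. For a box $C\ni x$, put $v(C)=J|C|$. We call $C$:

- *long* if one of its sides exceeds $3h$;
- *informative* if it is not long and $v(C)\ge1$;
- *extreme* if $v(C)\le\theta$, or if it is long and $v(C)\ge1/\theta$.

Here $\theta\in(0,1)$ is a constant fixed in the next lemma. Let $\varepsilon=1/s$, except that $\varepsilon=1/\sqrt s$ when $d=1$ and $\tau\ge3$.

**Lemma 4.** *There are constants $c_0,\theta>0$ such that, for large $n$ and uniformly in $k,u,x$, each of the following holds with probability at least $c_0$ over the atoms and the sample.*

*(a) $p_1\ge\frac34\Pr[C(x)\text{ is extreme}]$.*

*(b) Provided $M\ge u_0/2$, and with $\Pi=\Pr[C(x)\text{ is informative}]$,*
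$$\max_{i\ge2}p_i-p_1\le\frac\tau{\tau-1}\Big(\Pi-1+\frac1\tau\Big)+K\varepsilon.$$

**Proof.** Let $\Gamma$ be the event that label 1 is strictly the most frequent among the examples at $x$, and is at least as frequent as every other label at the origin. The number of examples at $x$ is binomial with mean $\bar n\to\infty$, so it lies in $[1,2\bar n]$ with probability at least $1/2$. Apply Lemma 1 with $\epsilon=\Delta$ at $x$, and use symmetry at the origin. By (7),
$$\Pr[\Gamma]\ge\tfrac12\tau^{-5}e^{-4\tau}=:2c_0.$$

For a fixed box $C\ni x$, let $\vartheta_i$ count the examples with label $i$ located at those of $z_2,\dots,z_J$ that lie in $C$. Let $F(C)$ be the event that $\vartheta_i>\vartheta_1$ for some $i$. On $\Gamma\setminus F(C)$, the cell $C$ votes for 1.

Write $v=v(C)$. The event $F(C)$ requires another atom in $C$, so $\Pr[F(C)]\le2v$.

Suppose next that $C$ is long. The integral of $g\mathbb I_\Omega$ over an axis-parallel segment of length $\ell>3h$ is at least $(\ell-h)/2-h/8\ge\ell/4$. Hence $\int_{C\cap\Omega}g\ge|C|/4$. Conditioning first on the atoms, we find for $i\ge2$ that
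$$E[\vartheta_1-\vartheta_i]\ge\bar n\Delta v/8,\qquad\operatorname{Var}(\vartheta_1-\vartheta_i)\le2\bar nv+2\bar n^2\Delta^2v\le4\bar nv.$$
Chebyshev's inequality gives $\Pr[F(C)]\le512\tau/v$. We have shown that
$$\Pr[F(C)]\lesssim\min\{v,1/v\}\quad\text{whenever $C$ is not informative.} \tag{9}$$

Choose $\theta$ so that $\Pr[F(C)]\le c_0/4$ for every extreme $C$. By Fubini's theorem and Markov's inequality, the following holds outside an event of probability $c_0$: under the law of $C(x)$, the event $F(C)$ occurs for at most a quarter of the mass of the extreme cells. Intersecting with $\Gamma$ proves (a).

For (b), we have $\sigma\gtrsim s$. By Lemma 3(a), $\ln v(C(x))$ lies in any given unit interval with probability $O(1/s)$. Writing $E_C$ for expectation over $C=C(x)$, we get
$$E_C\min\{v,1/v\}\le E_C\min\{v,1/v\}^{1/2}\lesssim1/s. \tag{10}$$
By (9), (10) and Markov's inequality, outside an event of probability $c_0/3$, the non-informative cells for which $F(C)$ occurs have total mass at most $K/s$. On $\Gamma$ this gives
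$$p_1\ge1-\Pi-K/s, \tag{11}$$
which proves (b) for $\tau=2$.

For $\tau\ge3$, it remains to show that no label $i\ge2$ receives much more than a share $1/(\tau-1)$ of the informative cells. An informative cell $C$ does not contain the origin. Let $T(C)$ be the number of examples in $C$ whose label is not 1.

Shrinking $C$ toward $x$ by the factor $1/(96d)$ gives a box inside $\Omega$, so $|C\cap\Omega|\gtrsim|C|$. Conditioning on the atoms as before, and using $v\ge1$, we obtain for informative $C,C'$
$$ET(C)\gtrsim\bar nv,\qquad\operatorname{Var}T(C)\lesssim\bar n^2v,\qquad ET(C\cap C')\le\bar n(1+2J|C\cap C'|).$$
For a small constant $c_1$, it follows that $\Pr[T(C)<c_1\bar nv]\lesssim1/v$. Let $\mathcal C$ be the set of informative cells with $T(C)\ge c_1\bar nv$. By (10), outside an event of probability $c_0/3$, the informative cells not in $\mathcal C$ have total mass at most $K/s$.

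Let $\mathcal F$ record the atoms, the locations of the examples, and which examples have label 1. The set $\mathcal C$ is determined by $\mathcal F$. Given $\mathcal F$, the remaining labels are independent and uniform on $\{2,\dots,\tau\}$. Let $\chi_i(C)$ indicate that $i$ is a most frequent one among these labels in $C$, and put
$$Y_i=E_C\big[\chi_i(C)\,\mathbb I[C\in\mathcal C]\big].$$
A cell that votes for $i\ge2$ has $\chi_i(C)=1$.

For $C\in\mathcal C$, the difference between the counts of two such labels is a symmetric random walk with $T(C)$ steps. It vanishes with probability $O(T(C)^{-1/2})=O(\Delta)=O(1/s)$. By symmetry among the labels,
$$E[Y_i\mid\mathcal F]\le\Pi/(\tau-1)+K/s.$$

To bound the variance, consider a symmetric function of $N$ i.i.d. variables. Its conditional expectation given $N'$ of them has at most $N'/N$ times its variance. This follows from Hoeffding's decomposition, since $\binom{N'}j/\binom Nj\le N'/N$ for $j\ge1$. The variables $\chi_i(C)$ and $\chi_i(C')$ are independent given $\mathcal F$ and the labels in $C\cap C'$. The Cauchy–Schwarz inequality therefore yields
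$$\operatorname{Cov}(\chi_i(C),\chi_i(C')\mid\mathcal F)\le\frac{T(C\cap C')}{\sqrt{T(C)T(C')}}\qquad(C,C'\in\mathcal C).$$
By (10) and Lemma 3(e),
$$E\operatorname{Var}(Y_i\mid\mathcal F)\lesssim E_{C,C'}\left[\frac{1+J|C\cap C'|}{\sqrt{v(C)v(C')}}\,\mathbb I[v(C),v(C')\ge1]\right]\lesssim s^{-2}+s^{-\min\{d,2\}}\lesssim\varepsilon^2.$$
Outside a third event of probability $c_0/3$, Chebyshev's inequality gives $Y_i\le\Pi/(\tau-1)+K\varepsilon$ for all $i\ge2$.

On $\Gamma$ and outside the three exceptional events, we have $p_i\le Y_i+K/s\le\Pi/(\tau-1)+K\varepsilon$ for $i\ge2$. Together with (11), this proves (b). □

**Proof of Theorem 4.** We distinguish $m\le c_2s$ from $m>c_2s$, where the constant $c_2$ is fixed in the first case.

*Case 1: $m\le c_2s$.* Let $k_0$ be the smallest number of leaves for which $M\ge u_0$, and let $\Sigma=\sum_jZ_j$ for a tree with $k_0$ leaves. By Lemma 2(a), $\Sigma$ has the law of $\sum_{i<k_0}X_i\zeta_i$, where the $X_i$ are as in Section 6.3 and the $\zeta_i$ are independent copies of $\zeta$. In particular, $E\Sigma=du_0+O(1)$.

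Put $\Lambda(t)=\ln Ee^{t(\Sigma-E\Sigma)}$. Under an exponential tilt with parameter $|t|\le1$, the variance of $X_i\zeta_i$ is of order $1/i$ for $i\ge2$, and is bounded for $i=1$. Thus $\Lambda''(t)\asymp s^2$ and $\Lambda(t)\asymp t^2s^2$ on $[-1,1]$. For $0<t\le1/2$ and either sign, the Paley–Zygmund inequality gives
$$\Pr\big[\pm t(\Sigma-E\Sigma)\ge\Lambda(\pm t)-\ln2\big]\ge\tfrac14e^{2\Lambda(\pm t)-\Lambda(\pm2t)}\ge\tfrac14e^{-Kt^2s^2}.$$
Take $t$ to be a large constant multiple of $y/s^2$. For $s\le y\le cs^2$, we obtain
$$\Pr[\pm(\Sigma-du_0)\ge2\bar dy]\ge e^{-K_2y^2/s^2}. \tag{12}$$

Choose $u=u_0-y$, so that $\ln J=du_0+(\bar d-d)y+O(1)$. Couple the trees with $k$ and $k_0$ leaves as two stages of the same construction.

- Suppose $k\le k_0$. On the event $\Sigma\le du_0-2\bar dy$, Lemma 2(b) gives $|C(x)|\ge2^{-d}e^{-du_0+2\bar dy}$. For large $n$ this exceeds both $(3h)^d$ and $1/(\theta J)$, so the cell is extreme.
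- Suppose $k>k_0$. If $\Sigma\ge du_0+2\bar dy$, and $\ell_j\le e^yW_j$ for all $j$ at stage $k_0$, then $v(C(x))\lesssim e^{-\bar dy}$, so the cell is extreme. By Lemma 3(b), the conditions on the $\ell_j$ exclude probability at most $2de^{-y}$. For $y\le s^2/(2K_2)$ and large $n$, this is at most half of the bound in (12).

In both cases, Lemma 4(a) and $y\ge s$ show that $p_1\ge e^{-K_3y^2/s^2}$ with probability at least $c_0$. All $m$ trees vote for 1 with conditional probability $p_1^m$. By (8),
$$\mathcal E(n,k,m)\gtrsim\exp(-\gamma u_0+\gamma y-K_3my^2/s^2).$$
Take $y=c_3s^2/m$, where $c_3\le\gamma/(2K_3)$ is small enough for the preceding upper restrictions on $y$ and for $u\ge u_0/2$. Set $c_2=c_3/\max\{1,4a_*\}$. For $m\le c_2s$ we have $y\ge\max\{1,4a_*\}s$, and hence
$$\mathcal E(n,k,m)\gtrsim e^{-\gamma u_0+\gamma y/2}\ge r_ne^{\gamma y/4}\ge r_nn^{c/m}.$$

*Case 2: $m>c_2s$.* Choose $u=u_*-y$ with $|y|\le a_*s/(2\bar d)$. Then $u\le u_0$ and $u=u_0-O(s)$. We claim that for every $k$, with probability at least $c_0$,
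$$\max_{i\ge2}p_i-p_1\le2\max\big\{0,\ \bar G(a_*+\bar dy/s)-\bar G(a_*)+K\varepsilon\big\}. \tag{13}$$

If $M<u_0/2$, Lemma 3(c) shows that $Z_j\le3u_0/4$ for all $j$ with probability $1-o(1)$. All sides of $C(x)$ are then at least $e^{-3u_0/4}/2$, so the cell is extreme by (7). Lemma 4(a) gives $p_1\ge1/2$, and (13) holds.

If $M\ge u_0/2$, we use Lemma 4(b). The cell is informative exactly when $\tilde Z_j\ge u-\ln3$ for all $j$ and $\sum_j\tilde Z_j\le\ln J$. By (7), $\ln J-du=a_*s+\bar dy+O(1)$. Lemma 3(a) therefore gives
$$\Pi\le G\Big(\frac{a_*s+\bar dy}\sigma,\frac{M-u}\sigma\Big)+\frac Ks.$$
When $M\le u-s$, we have $\sigma\le s$, so $\Pi\le\Phi(-1)+K/s<1/4$ and the bound in Lemma 4(b) is negative. When $M>u-s$, we have $\sigma\ge s-O(1)$, so $\Pi\le\bar G(a_*+\bar dy/s)+K/s$. Since $\bar G(a_*)=1-1/\tau$, this proves (13).

Now put $y=y_1-K_4s\varepsilon$ with $y_1\ge0$. By (2), we can fix $K_4$ so that the right side of (13) vanishes at $y_1=0$. Since $\bar G$ is Lipschitz, that side is at most $K_5y_1/s$ in general. Take $y_1=c_4s^2/m\le(c_4/c_2)s$, with $c_4$ so small that, for large $n$,
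$$|y|\le\frac{a_*s}{2\bar d},\qquad\frac{K_5y_1}s\le\frac1{2\tau},\qquad2\tau K_5^2c_4\le\frac\gamma2.$$
Apply Lemma 1 to the $m$ votes, and use (8). We obtain
$$\mathcal E(n,k,m)\gtrsim r_n\exp\big(\gamma y-2\tau K_5^2my_1^2/s^2\big)\ge r_n\exp\big(\gamma y_1/2-\gamma K_4s\varepsilon\big).$$
Here $y_1\asymp(\ln n)/m$. Moreover $s\varepsilon=1$, except when $d=1$ and $\tau\ge3$, where $s\varepsilon\asymp(\ln n)^{1/4}$. This completes the proof. □

Theorem 1 follows from Theorems 3 and 4 with $\tau=2$, $\beta=1$ and $\alpha=0$.

## 7. Conclusion

We have determined the worst-case convergence rate of purely random forests for classification, together with the number of trees needed to attain it. The loss relative to the minimax rate is exponential in $\sqrt{\ln n}$, with a coefficient that depends explicitly on the splitting rule, the dimension and the number of classes. The simplified variant of Breiman's forests has no such loss.

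Two questions remain open. One is to close the lower-order gap for $d=1$ and $\tau\ge3$. The other concerns marginals with a density bounded above and below. Our upper bound applies to them, but our lower bound uses atoms, and the best coefficient for that smaller class may be lower.
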